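# Crystallization in Unbalanced Weak Optimal Transport: Optimal Facility Layouts under Total Variation Penalties

Claude

*Autonomous unpublished manuscript*

## Abstract

We solve the planar quantization problem, in the limit of many facilities, for unbalanced weak optimal transport with total variation penalties and the weak quadratic cost. For every penalty level and every weight on the bias of the routing, the optimal layout is hexagonal. The weak cost also produces an effect that is absent from classical transport: when facilities are scarce, they must gather into a crystal with one specific spacing and abandon the remaining demand. We then derive the exact limiting cost for every integrable demand density. A main step extends Fejes Tóth's hexagon bound to the served area under any smooth, strongly convex bias penalty. For small positive bias weights, we also determine the optimal saving per facility in dimensions 3, 4, 8 and 24. It is attained by the face-centered cubic, $D_4$, $E_8$ and Leech lattices.

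## 1 Introduction

Quantization asks for the best approximation of a diffuse measure by finitely many atoms. In optimal transport (OT) terms it is a facility location problem, and in the plane it has a classical answer. By Fejes Tóth's theorem on sums of moments [11], the hexagonal lattice is asymptotically optimal for every cost that increases with distance. Bourne, Schmitzer and Wirth [5] used this theorem to solve planar unbalanced quantization.

Weak OT [1, 13] routes each demand point according to a probability distribution and charges a cost that may be nonlinear in that distribution. Chung, Han, Li and Li [7] combined weak costs with total variation (TV) penalties to model spatial resource allocation. Their existence and duality theorems cover weak costs. Their tessellation and quantization results concern linear costs, for which random routing is never useful. The question of where to place the facilities in their weak model has therefore remained open.

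Fejes Tóth's theorem does not answer it, because a demand point now uses several facilities at once. Nearby facilities compete for demand, but they also help each other to serve it. The value of a hexagonal cell is then neither concave nor monotone in its area. In this paper we answer the question for the standard weak quadratic cost.

**Our Contributions.**

- **Crystallization in the plane.** We prove that hexagonal layouts are optimal for all bias weights, penalties and facility densities, with uniqueness and a bound on the number of defects (Theorem 3.2). Below a critical density the facilities condense. This gives the limiting cost for arbitrary demand (Theorem 3.3).
- **A hexagon bound for weak costs.** For an infinite-dimensional family of weak costs, we find the largest area that can be served with a given density of facilities (Theorem 3.1).
- **Exact solutions in higher dimensions.** For small bias weights and scarce facilities, we solve the problem in dimensions 3, 4, 8 and 24, among all configurations (Theorem 3.4).

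**Related Work.**

The closest results are the two endpoints of our family of costs. Without a bias penalty, the problem is solved in [5, 11]. With an infinite bias penalty and no lost demand, it is the dual quantization problem of Pagès and Wilbertz [23], whose planar constant goes back to Gruber [14]. Hexagonal optimality is also known for other location models [4, 6]. For classical quantization in dimensions three and four, recent results establish local optimality [2, 20] or optimality among lattices [19].

We borrow several geometric tools. For the weak quadratic cost, the optimal tessellation turns out to be Edelsbrunner's mixed complex, and the served region is his skin body [9]. Signed decompositions of Delaunay triangles are used in [10], and our grouping of obtuse triangles is that of the flow complex [12]. The contact counting behind Theorem 3.4 follows the idea of sticky-sphere models [16].

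## 2 An unbalanced weak quantization problem

### 2.1 Background on weak transport with total variation penalties

For finite measures $\mu,\nu$ on $\mathbb R^d$, the model of [7] minimizes

$$a_1|(\mu-\gamma_1)^+|+b_1|(\gamma_1-\mu)^+|+a_2|(\nu-\gamma_2)^+|+b_2|(\gamma_2-\nu)^+|+k\int C(x,\gamma_x)\,d\gamma_1(x) \tag{1}$$

over nonnegative plans $\gamma$ with marginals $\gamma_1,\gamma_2$ and disintegration $(\gamma_x)$. Write $\bar p$ for the mean of a probability measure $p$. We consider the costs

$$C_W(x,p)=\int|x-y|^2\,dp(y)+W(|x-\bar p|).$$

We call $W$ *admissible* if $W\in C^2([0,\infty))$, $W(0)=W'(0)=0$ and $W''>0$. The main case is $W(m)=\kappa m^2$ with $\kappa>0$, which we denote by $C_\kappa$. We set

$$s=\frac1{1+\kappa},\qquad \varepsilon=1-s.$$

Then $sC_\kappa=\int|x-y|^2dp-\varepsilon\operatorname{Var}(p)$, which is the weak quadratic cost of [1, 17].

**Example 2.1 (Averaged random routing).** Suppose that $x$ is represented by the average of $n$ independent samples from $p$. The mean squared error is $C_{n-1}(x,p)/n$.

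### 2.2 Our considered problem

Fix a finite set $Y$ of *sites*, and put

$$f_Y(x)=\min_{p\in\mathcal P(Y)}C(x,p).$$

Minimizing (1) over $\gamma$ and over all $\nu$ carried by $Y$, with plans ending in $Y$, gives

$$Q(Y)=\int\min\{a_1,kf_Y\}\,d\mu.$$

Indeed, if $\gamma_1=u\mu+\gamma_1^\perp$, then (1) is at least $\int[a_1(1-u)^++ukf_Y]\,d\mu\ge Q(Y)$. Equality holds if we serve exactly $\{kf_Y\le a_1\}$, route optimally and take $\nu=\gamma_2$. For linear costs, $Q$ is the objective in [7, Theorem 3.5].

We normalize $a_1=1$. Except in Theorem 3.3, we also take $k=1$ and uniform demand. The *served region* is $\{f_Y\le1\}$, and the *saving* is

$$S(Y)=\int(1-f_Y)^+\,dx.$$

A *periodic* set is a finite union of translates of a full-rank lattice. For such a set, areas and savings are counted per site over one period. For the hexagonal lattice with area $A$ per site, we denote the served area per site by $\sigma(A)$ and the saving per site by $\Sigma(A)$.

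## 3 Main theoretical results

Section 3.1 bounds the served area for general $W$. Section 3.2 solves the planar problem for $C_\kappa$, and Section 3.3 treats higher dimensions. All proofs are in Appendix A.

### 3.1 A hexagon bound for weak costs

**Theorem 3.1 (Served area).** *Let $W$ be admissible, and let $\hat\sigma$ be the least concave nondecreasing majorant of $\sigma$. Every periodic $Y\subset\mathbb R^2$ with area $A$ per site serves an area of at most $\hat\sigma(A)$ per site.*

The bound is sharp, since one can place large hexagonal patches next to each other or next to empty space.

Although $S$ is the integral of the areas of the sublevel sets of $f_Y$, Theorem 3.1 alone does not determine the optimal saving. At low levels the majorant differs from $\sigma$, and different levels favor different spacings.

### 3.2 Optimal spatial resource allocation in the plane

Given a pattern of $\tau$ points around a center, call a site *$\eta$-regular* if it and its $\tau$ nearest sites match a congruent copy of the center and the pattern, with errors at most $\eta$. Let $N_\eta(Y)$ count the other sites.

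**Theorem 3.2 (Planar crystallization).** *Let $C=C_\kappa$ with any $\kappa>0$. Then $\Sigma$ has a unique maximizer $A_*$, and it is increasing and concave on $(0,A_*]$.*

1. *Every periodic $Y\subset\mathbb R^2$ with area $A$ per site saves at most $\Sigma(\min\{A,A_*\})$ per site. Equality holds if and only if $A\le A_*$ and $Y$ is a translated hexagonal lattice.*
2. *Take as pattern the six nearest neighbors in the hexagonal lattice of area $A_*$. For each $\eta>0$ there is $c_0>0$ such that every finite $Y$ satisfies*
$$S(Y)\le\Sigma(A_*)|Y|-c_0N_\eta(Y).$$

Hexagonal patches of $M$ sites save $\Sigma(A_*)M-O(\sqrt M)$. Hence any layout that does as well has only $O(\sqrt M)$ irregular sites. For $\kappa=0$, in contrast, every arrangement of disjoint unit discs is optimal.

**Theorem 3.3 (Arbitrary demand).** *Let $C=C_\kappa$ and $\mu=\varrho\,dx$ with $0\le\varrho\in L^1(\mathbb R^2)$. Put $\Psi(\zeta)=\zeta\,\Sigma(\min\{1/\zeta,A_*\})$ and $\Psi(0)=0$. If $k\to\infty$ and $M/k\to n\in(0,\infty)$, then*

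$$\inf_{|Y|\le M}Q(Y)\longrightarrow\inf\Big\{\int\varrho\,(1-\Psi(\zeta))\,dx:\ \zeta\ge0,\ \int\zeta\,dx\le n\Big\}.$$

### 3.3 Higher dimensions

The kissing number $\tau_d$ is the largest number of nonoverlapping unit balls that can touch a unit ball. We use two known facts.

- For $d=3,4,8,24$, it equals $12,24,240,196560$ [18, 21, 22, 24]. These values are attained by the lattices $\Lambda_d=$ FCC, $D_4$, $E_8$ and Leech.
- For $d=4,8,24$, the optimal kissing pattern is unique [3, 8]. For $d=3$, if every ball of a packing touches twelve others, then each has the FCC or the hexagonal close packing pattern [15].

We define regularity with respect to these patterns, scaled to radius $2h_*$.

**Theorem 3.4 (Dimensions 3, 4, 8 and 24).** *Let $d\in\{3,4,8,24\}$. The equation*

$$(d+1)\lambda\int_0^1(1-\lambda+\lambda t^2)^{(d-1)/2}\,dt=1$$

*has a unique root $\lambda_d\in(0,1)$. Put $h_*^2=\lambda_d(1+\kappa)/(\lambda_d+\kappa)$, and let $\Sigma_*$ be the saving per site of $\Lambda_d$ with minimal distance $2h_*$, for the cost $C_\kappa$.*

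*There is $\kappa_d>0$ such that, for $0<\kappa<\kappa_d$ and $\eta>0$, every finite $Y\subset\mathbb R^d$ satisfies*

$$S(Y)\le\Sigma_*|Y|-c_0N_\eta(Y),$$

*where $c_0=c_0(d,\kappa,\eta)>0$. In particular, $\sup_{|Y|=M}S(Y)=\Sigma_*M-O(M^{1-1/d})$.*

## 4 Illustrative applications

### 4.1 Spatial resource allocation in closed form

Let $B_\kappa=(5+5\varepsilon-\varepsilon^2)/(18\sqrt3)$. By (7) below, $\Sigma(A)=A-B_\kappa A^2$ for $A\le3\sqrt3/2$. If $\kappa\ge(\sqrt{21}-3)/6\approx0.264$, the critical point lies in this range. Then $A_*=1/(2B_\kappa)$, and

$$\Psi(\zeta)=\frac{\zeta}{4B_\kappa}\quad(\zeta\le2B_\kappa),\qquad \Psi(\zeta)=1-\frac{B_\kappa}{\zeta}\quad(\zeta\ge2B_\kappa).$$

If the positive level sets of $\varrho$ are null, the optimal facility density is $\zeta=2B_\kappa\sqrt{\varrho/\varrho_0}\,\mathbf 1_{\{\varrho>\varrho_0\}}$, with $\varrho_0$ fixed by the budget.

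### 4.2 The gain from condensation

In the plane with $\kappa=1$, an isolated facility saves $\pi/4\approx0.785$. A facility inside the optimal crystal saves $18\sqrt3/29\approx1.075$, about 37% more. In dimension three, Theorem 3.4 gives the optimal spacing explicitly through $\lambda_3=(3-\sqrt3)/4$.

## 5 Conclusion and future work

For the weak quadratic cost with TV penalties, optimal planar layouts are hexagonal at all parameter values, and scarce facilities condense. Two questions remain open here. For general $W$ we determine the optimal served area but not the optimal saving. In higher dimensions we treat only small $\kappa$ and scarce facilities, so our results do not settle the classical balanced quantization problem there.

## References

[1] J.-J. Alibert, G. Bouchitté, and T. Champion. A new class of costs for optimal transport planning. *European J. Appl. Math.*, 30, 2019.

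[2] A. D. Aydin and M. Iacobelli. Local crystallization in three-dimensional quantization. arXiv:2610.28547, 2026.

[3] E. Bannai and N. J. A. Sloane. Uniqueness of certain spherical codes. *Canad. J. Math.*, 33, 1981.

[4] D. P. Bourne, M. A. Peletier, and F. Theil. Optimality of the triangular lattice for a particle system with Wasserstein interaction. *Comm. Math. Phys.*, 329, 2014.

[5] D. P. Bourne, B. Schmitzer, and B. Wirth. Semi-discrete unbalanced optimal transport and quantization. arXiv:1808.01962, 2018.

[6] X. Chen and W. Xie. Asymptotic optimality of hexagonal layouts in Euclidean location-routing. arXiv:2611.38388, 2026.

[7] N.-P. Chung, J. Han, B. Li, and Z. Li. Unbalanced optimal total variation transport: A theoretical approach to spatial resource allocation problems. *NeurIPS*, 2025.

[8] D. de Laat, N. Leijenhorst, and W. de Muinck Keizer. Optimality and uniqueness of the $D_4$ root system. arXiv:2404.18794, 2024.

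[9] H. Edelsbrunner. Deformable smooth surface design. *Discrete Comput. Geom.*, 21, 1999.

[10] H. Edelsbrunner, A. Glazyrin, O. R. Musin, and A. Nikitenko. The Voronoi functional is maximized by the Delaunay triangulation in the plane. *Combinatorica*, 37, 2017.

[11] L. Fejes Tóth. *Lagerungen in der Ebene, auf der Kugel und im Raum*. Springer, 1953.

[12] J. Giesen and M. John. The flow complex: A data structure for geometric modeling. *Comput. Geom.*, 39, 2008.

[13] N. Gozlan, C. Roberto, P.-M. Samson, and P. Tetali. Kantorovich duality for general transport costs and applications. *J. Funct. Anal.*, 273, 2017.

[14] P. M. Gruber. Volume approximation of convex bodies by inscribed polytopes. *Math. Ann.*, 281, 1988.

[15] T. C. Hales. A proof of Fejes Tóth's conjecture on sphere packings with kissing number twelve. arXiv:1209.6043, 2012.

[16] R. C. Heitmann and C. Radin. The ground state for sticky disks. *J. Stat. Phys.*, 22, 1980.

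[17] A. Korotin, D. Selikhanovych, and E. Burnaev. Neural optimal transport. *ICLR*, 2023.

[18] V. I. Levenshtein. On bounds for packings in $n$-dimensional Euclidean space. *Soviet Math. Dokl.*, 20, 1979.

[19] T. Liu. Optimality of the $D_4$ lattice quantizer. arXiv:2611.00100, 2026.

[20] S. Luo and B. Xie. On sharp stability of the BCC quantizer. arXiv:2610.26553, 2026.

[21] O. R. Musin. The kissing number in four dimensions. *Ann. of Math.*, 168, 2008.

[22] A. M. Odlyzko and N. J. A. Sloane. New bounds on the number of unit spheres that can touch a unit sphere in $n$ dimensions. *J. Combin. Theory Ser. A*, 26, 1979.

[23] G. Pagès and B. Wilbertz. Intrinsic stationarity for vector quantization: Foundation of dual quantization. *SIAM J. Numer. Anal.*, 50, 2012.

[24] K. Schütte and B. L. van der Waerden. Das Problem der dreizehn Kugeln. *Math. Ann.*, 125, 1953.

## A Proofs of assertions in Section 3

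### A.1 Auxiliary lemmas

Let $D(z)=\operatorname{dist}(z,Y)$. Call $(y,z)$ a *dual pair* if $y$ lies in the convex hull of the sites nearest to $z$. For $m\ge0$ put

$$r=W'(m)/2,\qquad L=m+r,\qquad V(L)=L^2-m^2-W(m).$$

The map $m\mapsto L$ is a $C^1$ diffeomorphism of $[0,\infty)$, and $dV=2L\,dr$.

**Lemma A.1.** *Send a dual pair with $|y-z|=L$ to the point $x\in[y,z]$ with $|x-y|=m$. This is a bijection onto $\mathbb R^d$, and $f_Y(x)=D(z)^2-V(|y-z|)$.*

*Proof.* The function $\Phi(y)=\min\{\int|y'|^2dp:\ p\in\mathcal P(Y),\ \bar p=y\}$ is convex. We have

$$\Phi(y)-2z\cdot y+|z|^2=\min_{\bar p=y}\int|y'-z|^2\,dp\ge D(z)^2,$$

with equality exactly for dual pairs. So $(y,z)$ is dual if and only if $2z\in\partial\Phi(y)$.

Now $f_Y(x)$ is the minimum over $y$ of the strictly convex function $\Phi(y)-2x\cdot y+|x|^2+W(|x-y|)$. Its optimality condition says that $(y,z)$ is dual, where $z=x+r(x-y)/m$ and $m=|x-y|$, with $z=x$ if $m=0$. Substituting the value of $\Phi(y)$ gives the formula. ∎

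Define $m_*$ by $m_*^2+W(m_*)=1$, and let $\rho_*$ be the corresponding value of $L$. Since $|y-z|\le D(z)$, the inequality $f_Y(x)\le1$ forces $D(z)\le\rho_*$. Hence $\min\{1,f_Y(x)\}$ depends only on the sites within distance $2\rho_*$ of $x$. We call this property *locality*.

Let $O$ be the right triangle with vertices $0$, $(h,0)$ and $o=(h,\ell)$. We write

$$h=R\cos\theta,\qquad \ell=R\sin\theta,\qquad \psi=\pi/2-\theta,$$

and use any two of these as coordinates. Consider three families of pairs:

- *site pairs*: $y=0$ and $z\in O$;
- *edge pairs*: $y=(h-\xi,0)$ and $z=(h,t)$, with $0\le\xi\le h$ and $0\le t\le\ell$;
- *center pairs*: $y\in O$ and $z=o$.

They are dual pairs of the lattice $2h\mathbb Z\times2\ell\mathbb Z$, with $D(z)=|z|$. Together they form a topological disc whose boundary is mapped onto $\partial O$, so their images tile $O$. Let $f$ be the resulting function on $O$. For bounded Borel $\varphi$, put $G_\varphi=\int_O\varphi(f)$, and extend it to an odd function of $\theta$.

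A side of length $2h$ of a convex cyclic $n$-gon of radius $R$ has the *signed angle* $\theta=\pm\arccos(h/R)$. The sign is negative if the side separates the polygon from its circumcenter. The signed angles add up to $(n-2)\pi/2$, and at most one of them is nonpositive.

**Lemma A.2.** *For periodic $Y\subset\mathbb R^2$, the integral of $\varphi(f_Y)$ over a period equals $2\sum_T\sum_{e}G_\varphi(h_e,\theta_{T,e})$. Here $T$ runs over one period of a Delaunay triangulation, which has two triangles per site, and $e$ runs over the sides of $T$.*

*Proof.* The dual pairs form products of three types: site × Voronoi cell, Delaunay edge × Voronoi edge, and triangle × circumcenter. The overlaps have null images. These products are signed sums of congruent copies of the site, edge and center families, respectively. Each $(T,e)$ contributes two copies of each family, with the sign of $\theta_{T,e}$. On the affine hull of a product, the function $f$ and the area element are each given by a single formula. Integrating the identity between indicator functions proves the claim. ∎

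We next compute the unserved area $U=|O\cap\{f>1\}|$. Regard $L$ and $r$ as functions of $\rho$ as follows:

- for $1\le\rho\le\rho_*$, solve $V(L)=\rho^2-1$;
- for $\rho\ge\rho_*$, put $L=\rho$ and $r=\rho-m_*$;
- for $\rho\le1$, put $r=0$.

On $[1,\rho_*]$ we have $\rho^2-L^2=1-m^2-W(m)$. Thus, for $\rho>1$, the function $\rho^2-L^2$ is nonnegative and nonincreasing, $r\le L$, and

$$c:=dr/d\rho=\rho/L\ge1.$$

For $\rho>\max\{1,h\}$, define

$$t=\sqrt{\rho^2-h^2},\qquad \cos\phi=\min\{1,t/L\},\qquad \chi=\tan\phi-\phi.$$

Then $L\sin\phi=\sqrt{(L^2-\rho^2+h^2)^+}\le h$. At fixed $\rho$,

$$\partial_h\chi=hL\sin\phi/t^3\le h^2/t^3, \tag{2}$$

so $\chi$ is convex and nondecreasing in $h$. At $\rho=R$ we have $\cos\phi=\min\{1,c\cos\psi\}$ and

$$c(\psi+\chi)\ge\tan\psi. \tag{3}$$

Indeed, equality holds at $c=1$, and the derivative of the left side in $c$ is $\psi-\phi\ge0$.

**Lemma A.3.** *If $R\le1$ then $U=0$. Otherwise*

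$$U=\tfrac12r(R)^2\psi+X(h,R),\qquad X(h,R)=\int_{\max\{1,h\}}^Rrc\chi\,d\rho-\frac\pi4r(h)^2.$$

*Proof.* Up to a null set, a pair is unserved exactly when $|z|>1$ and $|y-z|\le L(|z|)$. Use coordinates based at $(h,0)$, the first pointing to $o$ and the second to the site. The curve $f=1$ starts with the points

$$x_t=(t-r\cos\phi,\ r\sin\phi),$$

for $t$ in the possibly empty interval $(t_0,\ell]$ on which $\phi>0$. For $\rho\le\rho_*$ these points come from edge pairs. For $\rho>\rho_*$ they run along the circle of radius $m_*$ about the site. The curve ends with an arc about $o$ of radius $r(R)$ and angle $\psi-\phi(\ell)$, which comes from center pairs.

With dots denoting $t$-derivatives, Green's formula gives

$$U=\int_{t_0}^{\ell}\big(r\sin\phi+\tfrac12r^2\dot\phi\big)\,dt+\tfrac12r(R)^2(\psi-\phi(\ell)).$$

Integrate by parts, using $\dot r=\cos\phi$. At the lower endpoint, $\phi=0$ if $h<1$, $r=0$ if $h=1$, and $(t_0,\phi)=(0,\pi/2)$ if $h>1$. ∎

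**Lemma A.4.** *For $R>\max\{1,h\}$ let $\Theta=(rR/\ell)\cos(\psi-\phi)$, evaluated at $\rho=R$. If $R>R_1>\max\{1,h\}$, and the index 1 refers to $R_1$, then*

$$\partial_h[X(h,R)-X(h,R_1)]\ge(\ell-\Theta)-(\ell_1-\Theta_1). \tag{4}$$

*If $h>1$, then also*

$$\partial_hX(h,R)\ge\ell-\Theta. \tag{5}$$

*Proof.* By (2), the left side of (4) equals $\int_{\ell_1}^{\ell}rht^{-2}\sin\phi\,dt$. As a function of $t$,

$$t-\Theta=(t-r\cos\phi)-\frac ht\,r\sin\phi.$$

Where $\phi=0$, its derivative is $1-\dot r\le0$.

Where $\phi>0$, we have $\dot x_t=\varsigma(\sin\phi,\cos\phi)$ with $\varsigma=\sin\phi+r\dot\phi$. Since $t=L\cos\phi$ and $L\sin\phi$ is nondecreasing,

$$\sin\phi+L\dot\phi=\cos\phi\,\frac{d}{dt}(L\sin\phi)\ge0.$$

As $r\le L$, this gives $\varsigma\ge0$. Also $\tan\phi\le h/t$. Therefore

$$\frac d{dt}(t-\Theta)=\frac{rh\sin\phi}{t^2}-\varsigma\Big(\frac ht\cos\phi-\sin\phi\Big)\le\frac{rh\sin\phi}{t^2},$$

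which proves (4).

For $h>1$, write $X=\int_0^\ell r(\sin\phi-\phi\cos\phi)\,dt-\frac\pi4r(h)^2$. As $\ell\downarrow0$,

$$\partial_hX=-\frac{rh}{\ell}\sin\phi+\frac{rh}{L}\Big(\phi-\frac\pi2\Big)+o(1).$$

Hence $\partial_hX+\Theta-\ell\to0$. Letting $R_1\downarrow h$ in (4) gives (5). ∎

**Lemma A.5.** *Let $c\ge1$, and let $\psi_0=\psi_1+\dots+\psi_n<\pi/2$ with positive summands. Put $\cos\phi_j=\min\{1,c\cos\psi_j\}$, $\chi_j=\tan\phi_j-\phi_j$ and $T=\tan\psi_0-\sum_{j\ge1}\tan\psi_j$. Then*

$$c\Big(\chi_0-\sum_{j\ge1}\chi_j\Big)\le T\cos(\psi_0-\phi_0).$$

*Proof.* Let $\mathbf n=(\cos\vartheta,\sin\vartheta)$. Divide the arc $|\vartheta|\le\psi_0$ of the unit circle into arcs of lengths $2\psi_j$. Let $v_j$ be the intersection of the tangents at the ends of arc $j$, with $v_0$ belonging to the whole arc. Direct integration gives

$$2c\chi_j=\int_{-\pi}^{\pi}(\mathbf n\cdot v_j-c)^+\,d\vartheta.$$

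Put $u(\vartheta)=\min_{j\ge1}\mathbf n\cdot(v_0-v_j)$. Then

$$2c\Big(\chi_0-\sum_{j\ge1}\chi_j\Big)\le\int_{-\phi_0}^{\phi_0}u\,d\vartheta.$$

For $c=1$ this is an equality, so $\int_{-\psi_0}^{\psi_0}u\,d\vartheta=2T$.

The polygonal path through $v_1,\dots,v_n$ between the ends of the arc has length $2\sum_{j\ge1}\tan\psi_j$. By the triangle inequality, $|v_0-v_j|\ge T$. Moreover, $v_0-v_j$ is a nonnegative combination of the unit vectors $(\sin\psi_0,\pm\cos\psi_0)$, so its two coefficients add up to at least $T$. Hence $u(\vartheta)\ge T\sin(\psi_0-|\vartheta|)$ on the arc. The integral of $u$ over $\phi_0\le|\vartheta|\le\psi_0$ is therefore at least $2T(1-\cos(\psi_0-\phi_0))$, and the claim follows. ∎

### A.2 Proof of Theorem 3.1

Fix $\lambda\in[0,1]$. Let $g=|O|-U$ and $\Gamma=g-\lambda|O|$, both extended oddly in $\theta$, and let $\Gamma_*=\sup_h\Gamma(h,\pi/6)$. The *value* of a cyclic $n$-gon is the sum of $\Gamma$ over its sides, and its *weight* is $n-2$.

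A *cluster* is an abstract tree of cyclic polygons. Its root has nonnegative signed angles. Every other polygon has a *base*, which is a side with nonpositive signed angle. The base is glued to an otherwise free side of the parent, of the same length. The radius of a child is at most that of its parent. We shall prove that every cluster satisfies

$$\text{total value}\le3\Gamma_*\cdot\text{total weight}. \tag{6}$$

This implies the theorem. Indeed, attach each obtuse Delaunay triangle to its neighbor across its longest side. The two signed angles of a Delaunay edge have nonnegative sum. So the neighbor has at least the same radius, and the common side has a positive angle in it. Longest sides strictly increase along chains of obtuse triangles, so there are no cycles. Thus the triangulation splits into clusters.

By Lemma A.2 and (6), the served area per site is at most

$$\lambda A+12\Gamma_*=\lambda A+\sup_{A'}\,[\sigma(A')-\lambda A'].$$

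This bound is trivial for $\lambda>1$, and its infimum over $\lambda\ge0$ is $\hat\sigma(A)$.

**Step 1: reduction to one polygon with short sides.** We use induction on the number of polygons. A polygon with $R\le1$ has $U=0$, and its area is at most $(n-2)3\sqrt3/4$. It therefore satisfies (6) by itself.

Given a cluster, consider all clusters of the same combinatorial type whose root radius is no larger and whose half-sides are at least $h_0$. Here $h_0$ is the minimum of 1 and the original half-sides. This family is compact. Among its members of largest value, take one with the smallest root radius $R$.

The induction hypothesis applies in each of the following cases.

- If a base has angle zero, split the cluster there.
- If a child has radius at most 1, remove it and its descendants.
- If a child has the same radius as its parent, merge the two. The terms of the common side cancel.

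So assume that none of these occurs and that $R>1$.

Call a side of the root *soft* if it carries a child or has $h>1$. Suppose that a soft side exists. If the root has a side with angle zero, that side has $h=R>1$, and we choose it. Shorten the chosen side slightly, keeping all other side lengths fixed.

In any cyclic polygon, differentiating the sum of the signed angles gives

$$\frac{dR}{dh}=\frac{R}{\ell\sum_e\cot\theta_e},$$

where $\ell=R\sin\theta$ is signed. The signed sum of the areas $|O|$ changes at rate $\ell$. For the root, $dR/dh>0$, and (3) gives

$$rc\Big(\pi+\sum_e\chi_e\Big)\frac{dR}{dh}\ge\frac{rR}{\ell}\ge\Theta.$$

For a child on this side, $dR_1/dh=R_1/(\ell_1T)>0$, where $\ell_1=\sqrt{R_1^2-h^2}$ and $T$ is as in Lemma A.5. That lemma gives, at radius $R_1$,

$$rc\Big(\chi_0-\sum_{j\ge1}\chi_j\Big)\frac{dR_1}{dh}\le\Theta_1.$$

By Lemma A.3, the root contributes $\frac\pi2r(R)^2+\sum_eX(h_e,R)$ to the total unserved area. The child contributes $\sum_{j\ge1}X(h_j,R_1)-X(h,R_1)$. By (4), the total unserved area has $h$-derivative at least $\ell-\ell_1$. If there is no child, (5) shows that the derivative is at least $\ell$.

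In both cases the lower bound is the derivative of the total area, and it is positive. Hence shortening the side does not decrease the served area, and it decreases the total area. The cluster stays in the family, its value does not decrease, and its root radius drops. This is a contradiction.

The cluster is therefore a single polygon with nonnegative angles and all $h_e\le1$.

**Step 2: the regular polygon is best.** The unserved area is now

$$\int_1^Rrc\Big(\pi+\sum_e\chi(h_e,\rho)\Big)d\rho.$$

The regular $n$-gon of the same area has no larger circumradius and no larger perimeter. Since $\chi$ is nonnegative, convex and nondecreasing in $h$, its unserved area is no larger.

**Step 3: triangles are best.** The regular $n$-gon has $n\theta=(n-2)\pi/2$. So it remains to show that $\Gamma(h,\theta)/\theta\le6\Gamma_*/\pi$ for $\theta>\pi/6$.

Let $b(\rho)=\rho-r(\rho)$ for $\rho\ge1$, and $b(\rho)=1$ otherwise. This function is nonincreasing. Increase $h'$ from $h$, with $R'=2h'/\sqrt3$, and stop as soon as

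$$h'\ge b(R')\qquad\text{or}\qquad h'^2\,\frac{\tan(\pi/6)}{\pi/6}=h^2\,\frac{\tan\theta}{\theta}.$$

The triangle with parameters $(h',\pi/6)$ has no more area per unit angle than $O$. Also $R'\le R$, because $\sin(2\theta)/\theta$ decreases.

Put $b=b(R')$. Let $\Delta(h,\theta)=|O\cap B(0,b)|$, and regard $Z=g-\Delta$ as a function of $(h,R)$. We make four comparisons.

(a) $Z(h,R)\le Z(h,R')$. At fixed $h$ and hypotenuse $\rho\ge R'$, Lemma A.3 and (3) give
$$\partial_\theta g\le\tfrac12\min\{\rho,b(\rho)\}^2\le\tfrac12\min\{\rho,b\}^2=\partial_\theta\Delta.$$

(b) $Z(h,R')\le Z(h',R')$. We may assume that $R'>1$ and $h<h'\le b$. The area outside $B(0,b)$ is given by the formula of Lemma A.3 with $\rho=b+r$ and $L=\rho$, integrated from $r=0$, as one checks by differentiating in $R$. Writing $\chi_b$ for the corresponding function, we get
$$Z(h,R')=\int_0^{r(R')}r(\chi_b-\chi)\,dr.$$
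In this range $\rho(r)\ge b+r$. So (2) gives $\partial_h\chi\le h^2((b+r)^2-h^2)^{-3/2}=\partial_h\chi_b$.

(c) $Z(h',R')\ge0$, because unserved points lie outside $B(0,b)$. If $R'\le\rho_*$, an unserved point is within distance $r(|z|)$ of some $z$ with $1<|z|\le R'$. If $R'>\rho_*$, then $b=m_*$ and $f(x)\le|x|^2+W(|x|)$.

(d) $\Delta(h,\theta)/\theta\le6\Delta(h',\pi/6)/\pi$. This is clear if $h'\ge b$. Otherwise the functions $u_1=h^2\sec^2(t\theta)$ and $u_2=h'^2\sec^2(t\pi/6)$ have equal integrals over $[0,1]$, and $u_1/u_2$ increases. Since $\{u_2<b^2\}$ is an initial interval,
$$\int_0^1\big(\min\{b^2,u_1\}-\min\{b^2,u_2\}\big)dt\le\int_{\{u_2<b^2\}}(u_1-u_2)\,dt\le0.$$

Together, these give $g(h,\theta)/\theta\le6g(h',\pi/6)/\pi$. With the comparison of areas, this proves (6). ∎

### A.3 Proof of Theorem 3.2

For $C_\kappa$, Lemma A.1 reads $x=\varepsilon y+sz$ and $f=D(z)^2-\varepsilon|y-z|^2$. Also $\rho_*=s^{-1/2}$. Let $\varphi(u)=(a-u)^+$, with $a=1$ except in Lemma A.7. Then $G=G_\varphi$ is the $C^1$ function

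$$G=s^2\!\int_O\varphi(s|z|^2)\,dz+s\varepsilon\!\int_0^h\!\!\int_0^\ell\varphi(h^2-\varepsilon\xi^2+st^2)\,dt\,d\xi+\varepsilon^2\!\int_O\varphi(R^2-\varepsilon|y-o|^2)\,dy.$$

Define the excess over an isolated site, and two of its derivatives, by

$$E=G-\frac{sa^2\theta}4,\qquad K=\partial_\theta E\big|_h,\qquad P=\frac1\ell\,\partial_hE\big|_\theta.$$

Primes on $E$ denote $\theta$-derivatives at fixed $R$, so that $E'=K-\ell^2P$. Note that $E=0$ when $sh^2\ge a$.

**Formulas for $R^2\le a$.** Put $\alpha=1+\varepsilon+\varepsilon^2$ and $\beta=3+3\varepsilon-\varepsilon^2$. The integrands are polynomials, and we obtain

$$G=\frac{h\ell}{12}(6a-\alpha\ell^2-\beta h^2),\qquad P=a-\frac{\alpha\ell^2+\beta h^2}3, \tag{7}$$

$$K=\tfrac14(a-R^2)\big((1+\varepsilon)R^2-sa\big)+\tfrac1{12}\varepsilon^2R^4(4\cos^2\theta-3). \tag{8}$$

For all $R$, the polynomial in (7) is a lower bound for $G$.

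**General formulas.** On the unit square let

$$F(\xi,t)=(\delta+\xi^2-qt^2)^+,\qquad \delta=\frac{a-h^2}{\varepsilon h^2},\qquad q=\frac{s\ell^2}{\varepsilon h^2}.$$

Let $I_1,I_2$ be the integrals of $F$ over the sides $\xi=1$ and $t=1$. Let $N_1,N_2$ be the lengths of $\{F>0\}$ on these sides. Let $N$ be the area of $\{F>0\}$, and $N_\delta=\partial_\delta N$. Differentiating the three integrals gives

$$E'=-\tfrac14\varphi(sR^2)^2+\tfrac\varepsilon4\varphi(R^2)^2+\varepsilon h^2\big(-s\ell^2I_1+\varepsilon h^2I_2+2s\ell^2N\big).$$

The operator $h\partial_\ell-\ell\partial_h$ maps $\varepsilon h^2\ell I_1$, $\varepsilon h^3I_2$ and $h\ell N$, respectively, to

$$\varepsilon h^3\big(F(1,1)+2qN_1\big),\qquad \varepsilon h^2\ell\big(2N_2-F(1,1)\big),\qquad h^2N_2-\ell^2N_1+2\ell^2N_\delta/\varepsilon.$$

Hence, for $\delta>0$,

$$\frac{E''}{\varepsilon h^3\ell}=s(2N-I_1)-\varepsilon(I_2+2qN)+\big[2N_2-F(1,1)-2qN_1+4qN_\delta\big]. \tag{9}$$

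For $R^2\ge a$, differentiating in $\ell$, with polar coordinates about $o$ in the third integral, gives

$$K=-\tfrac14\varphi(sR^2)^2+\frac{\varepsilon R^2}h\int_0^h\varphi\big(sR^2+\varepsilon(h^2-\xi^2)\big)\frac{\xi^2\,d\xi}{\ell^2+\xi^2}.$$

Substitute $u=(h^2-\xi^2)/R^2$, and use $\ell^2P=K-E'$. For $R^2\ge a$ we get

$$K=\frac{\varepsilon R^2}2\int_0^1(a-sR^2-\varepsilon R^2u)^+\Big[\frac{\sqrt{(1-u\sec^2\theta)^+}}{1-u}-1\Big]du, \tag{10}$$

$$\frac P{\varepsilon h^2}=s(I_1-2N)-\varepsilon h^2\int_0^1F(\xi,1)\frac{1-\xi^2}{\ell^2+h^2\xi^2}\,d\xi. \tag{11}$$

Here $I_1-2N=\int_0^1j(\delta-qt^2)\,dt$, where $j(x)=x-1$ for $x\ge0$, $j(x)=-(1-\sqrt{-x})^2$ on $[-1,0]$, and $j(x)=0$ for $x\le-1$.

For $\delta>0$ there are three regimes.

- **(I)** If $q\le\delta$, then $N=N_1=N_2=1$ and $N_\delta=0$.
- **(II)** If $q=\delta+\omega^2$ with $0\le\omega\le1$, then $N_1=1$, $N_2=1-\omega$, $F(1,1)=1-\omega^2$, $I_1=1+\delta-q/3$ and $2N_\delta=q^{-1/2}\operatorname{artanh}(\omega/\sqrt q)$.
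- **(III)** If $q\ge q_0:=1+\delta$, then $I_2=N_2=F(1,1)=0$ and $N_1=\sqrt{q_0/q}$. The quantities $I_1,N,N_\delta$ equal $N_1$ times their values at $q=q_0$.

**Lemma A.6.** *Let $a=1$ and $0<\theta<\pi/2$.*

1. *If $3/\beta\le h^2<1/s$, then $P<0$ and $E>0$.*
2. *If $h^2\le3/\beta$, then $E''<0$.*
3. *At fixed $R$, the function $K$ is nonincreasing in $\theta$. It vanishes if $sR^2\ge1$. If $R\ge1$, then $K\ge0$ for $\theta\le\pi/6$ and $K\le0$ for $\theta\ge\pi/4$.*

*Proof.* The equality $h^2=3/\beta$ corresponds to $\delta=1-\varepsilon/3$.

(1) Here $-1<\delta<1$. So $P<0$ by (7) or (11). Since $E=0$ at $h^2=1/s$, it follows that $E>0$.

(2) Here $\delta\ge(2+s)/3$. In regime (I), the right side of (9) equals

$$2-2\delta-\tfrac43\varepsilon-(\tfrac23s+2\varepsilon)q<0.$$

In regime (II), the inequality $\operatorname{artanh}z\le z+z^3/(3(1-z^2))$ gives

$$4qN_\delta\le2\omega+\frac{2\omega^3}{3\delta}\le2\omega+\omega^2.$$

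So the bracket in (9) is at most $1-2\delta$. Also $2N-I_1\le\frac43-\frac23\delta$. The right side of (9) is therefore at most

$$1-2\delta+s(\tfrac43-\tfrac23\delta)\le-\tfrac13+\tfrac29s\varepsilon<0.$$

In regime (III), the right side divided by $N_1$ is affine in $q$. It is negative at $q_0$ by regime (II), and its slope is at most $-2+3/q_0<0$.

(3) The first two claims follow from (8) and (10). For $\theta\ge\pi/4$, the bracket in (10) is nonpositive. For $\theta=\pi/6$, it changes sign once, from positive to negative, and its integral against $1-u$ is zero. Since $(1-sR^2-\varepsilon R^2u)^+/(1-u)$ is nonincreasing, $K\ge0$ at $\pi/6$. Monotonicity gives the same for smaller angles. ∎

**Lemma A.7.** *The function $\Sigma$ has a unique maximizer $A_*$. On $(0,A_*]$ it is increasing and concave, and $\hat\sigma=\sigma$ there.*

*Proof.* Let $P_1(a)$ be the value of $P$ at level $a$ for the hexagonal lattice of unit cell area. By scaling,

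$$\Sigma'(A)=AP_1(1/A),\qquad \sigma'(A)=P_1'(1/A)\quad\text{a.e.}$$

We claim that $P_1'\le0$ up to some level, and that $P_1'$ is positive and nondecreasing beyond it. For $a<R^2$, (11) gives

$$P_1'=s(N_1-2N_\delta)-\varepsilon h^2\int_{\{F(\xi,1)>0\}}\frac{1-\xi^2}{\ell^2+h^2\xi^2}\,d\xi.$$

For $\delta<0$ this is nonpositive, since $j$ is nonincreasing on $(-\infty,0]$. For $\delta>0$ it is continuous, and as $a$ grows we pass through the following ranges.

- In regime (III), $P_1'=sN_1(1-z\operatorname{artanh}z)$ with $z=(1+\delta)^{-1/2}$. Both $N_1$ and the last factor increase with $\delta$.
- In regime (II), $\omega$ decreases as $a$ grows, and $\partial_\omega P_1'\le-s/(q-\omega^2)+s/q\le0$.
- In regime (I), $P_1'$ is a constant below 1 until $a=R^2$, and it equals 1 afterwards.

This proves the claim.

Now $P_1$ vanishes for $a\le sh^2$ and is negative just above that level. So it has exactly one further zero $a_*$, and it is increasing and convex on $[a_*,\infty)$. The statements on $\Sigma$ follow with $A_*=1/a_*$.

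The claim also shows that $\sigma$ is concave and increasing on an initial interval containing $(0,A_*]$, and nonincreasing afterwards. Hence $\hat\sigma=\sigma$ on $(0,A_*]$. ∎

Let $E_*=\max_hE(h,\pi/6)$, which is positive by Lemma A.6(1).

**Lemma A.8.** *The maximum $E_{\max}$ of $E$ over $h>0$ and $0\le\theta<\pi/2$ exists, and $E_{\max}<\frac32E_*$.*

*Proof.* We have $E=0$ for $sh^2\ge1$ and $K=0$ for $sR^2\ge1$. So we may restrict to $sR^2\le1$, and the maximum exists.

We first show that $E/\theta$, on $\pi/6\le\theta\le\pi/4$, attains its maximum only at $\theta=\pi/6$. Suppose that it is attained at $(R,\theta_0)$ with $\theta_0>\pi/6$. There $P=0$ and $E'=K\ge E/\theta_0>0$. In particular, $sR^2<1$.

Keep this $R$ fixed, and suppose that $E'(\theta)\le E'(\theta_0)$ for some $0<\theta<\theta_0$. Then $\ell^2P(\theta)=K(\theta)-E'(\theta)\ge0$ by Lemma A.6(3). Parts (1) and (2) then make $E$ strictly concave on $[\theta,\theta_0]$, which is impossible. Thus $E'>E(\theta_0)/\theta_0$ throughout $(0,\theta_0)$, contradicting $E(0)=0$. It follows that $E<\frac32E_*$ whenever $\pi/6\le\theta\le\pi/4$.

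Now take a global maximizer. By Lemma A.6(3), we can change $\theta$ at fixed $h$, without lowering $E$, until $\theta\in[\pi/6,\pi/4]$ or $R\le1$. In the second case, $P=0$ and (7) give $R^2\ge3/\beta\ge1/(1+\varepsilon)$. Then $K=0$ and (8) force $\theta\ge\pi/6$.

It remains to treat $R\le1$ and $\theta>\pi/4$. The maximum over $h$ of the polynomial in (7) is

$$G_0(\theta)=\frac3{4(\alpha\tan\theta+\beta\cot\theta)},\qquad G_0'(\theta)=\frac34\,\frac{\beta\cos^2\theta-\alpha\sin^2\theta}{(\beta\cos^2\theta+\alpha\sin^2\theta)^2}.$$

Since $\alpha\le\beta\le3\alpha$, the derivative $G_0'$ decreases. The polynomial is a lower bound for $G$ and is exact at the maximizer. Hence $E_{\max}=G_0(\theta)-s\theta/4$ and $G_0'(\theta)=s/4$.

Consequently $G_0'(\pi/4)\ge s/4$. This says that $4\varepsilon^3+\varepsilon^2-\varepsilon-1\ge0$, which forces $\varepsilon>2/3$. Then $\beta/\alpha=3-4\varepsilon^2/\alpha<9/4$, and so $(\alpha+3\beta)^2<27\alpha\beta$. We conclude that

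$$E_{\max}\le\frac3{8\sqrt{\alpha\beta}}-\frac{s\pi}{16}<\frac32\Big(G_0(\pi/6)-\frac{s\pi}{24}\Big)\le\frac32E_*.\qquad∎$$

**Lemma A.9.** *Every triangle satisfies $\sum_eE(h_e,\theta_e)\le3E_*$. Triangles whose sums tend to $3E_*$ converge, up to congruence, to the equilateral triangle of area $A_*/2$.*

*Proof.* Consider first an obtuse triangle, with signed angles $\theta_1,\theta_2,-\theta_3$, where $0<\theta_3<\theta_2$. Fix its radius. By Lemma A.6, the function $\theta\mapsto E$ is nonnegative on an initial interval, possibly $\{0\}$, and concave afterwards. So either $E(\theta_3)\ge0$ or $E(\theta_2)\le E(\theta_3)$. In both cases the sum is at most $2E_{\max}$, which is less than $3E_*$ by Lemma A.8.

A triangle whose sum exceeds $2E_{\max}$ is therefore acute, and all three of its terms are positive. In particular, $sh_e^2<1$ for each side, and $R$ is bounded. So the maximum is attained, at an acute triangle. At a maximizer, the three values $E'(\theta_e)$ are equal, and $\sum_eh_e\ell_eP_e=0$.

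Some side thus has $P_e\ge0$. Since $\ell^2P=K-E'$ and $K$ is nonincreasing, the side with the smallest signed angle also has $P\ge0$. This is the longest side, and Lemma A.6(1) shows that it has $h^2<3/\beta$. All three angles therefore lie in the range where $E''<0$, so they are equal.

Lemma A.7 determines the size of the triangle. The convergence statement follows by compactness. ∎

*Proof of Theorem 3.2.* By Lemmas A.2 and A.9, every periodic set saves at most $\Sigma(A_*)$ per site. Equality holds only if all Delaunay triangles are equilateral with area $A_*/2$. This proves part 1 for $A\ge A_*$.

For $A<A_*$, put $a_0=A/A_*$ and write

$$(1-f_Y)^+=(a_0-f_Y)^++\int_{a_0}^1\mathbf 1_{\{f_Y\le a\}}\,da.$$

After rescaling, the case just proved shows that the hexagonal lattice of area $A$ uniquely maximizes the integral of the first term. For each $a\in[a_0,1]$ we have $A/a\le A_*$. So Theorem 3.1 and Lemma A.7 show that the same lattice maximizes the area of $\{f_Y\le a\}$. This proves part 1.

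For part 2, repeat $Y$ with a very large period. By locality, the saving per period is $S(Y)$. Fix a small tolerance, and call a Delaunay triangle *bad* if it is not within that tolerance of the optimal one. By Lemma A.9, each bad triangle lowers the bound $\Sigma(A_*)|Y|$ by a fixed positive amount.

If the tolerance is small enough, a site is $\eta$-regular whenever no bad triangle meets it or one of its Delaunay neighbors. At most six good triangles meet at any site. Hence each bad triangle accounts for a bounded number of irregular sites. ∎

### A.4 Proof of Theorem 3.3

By Theorem 3.2, the function $\Psi$ is concave, continuous and nondecreasing, with values in $[0,1]$. Both infima in the statement are 1-Lipschitz in $\varrho\in L^1$. So we may assume that $\varrho=\sum_j\varrho_j\mathbf 1_{\Omega_j}$ for finitely many disjoint squares. By Jensen's inequality, it suffices to consider functions $\zeta$ that are constant on each square.

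We have $kf_Y(x)=f_{\sqrt kY}(\sqrt kx)$. Repeat $Y\cap\Omega_j$ periodically, with $\Omega_j$ as fundamental domain. By locality, this leaves $(1-kf_Y)^+$ unchanged in $\Omega_j$ outside a boundary strip of width $O(k^{-1/2})$. Theorem 3.2 therefore gives

$$\int_{\Omega_j}(1-kf_Y)^+dx\le|\Omega_j|\,\Psi\Big(\frac{|Y\cap\Omega_j|}{k|\Omega_j|}\Big)+O(k^{-1/2}),$$

uniformly in $Y$. This yields the lower bound for $Q$.

For the upper bound, take constants $\zeta_j$ with $\sum_j\zeta_j|\Omega_j|<n$. If $\zeta_j\ge1/A_*$, fill $\Omega_j$ with the hexagonal lattice of density $k\zeta_j$. Otherwise fill a subsquare of area $\zeta_jA_*|\Omega_j|$ with the hexagonal lattice of density $k/A_*$. For large $k$ this uses at most $M$ sites. By locality, the saving in $\Omega_j$ tends to $|\Omega_j|\Psi(\zeta_j)$. ∎

### A.5 Proof of Theorem 3.4

**Step 1: two sites.** An isolated site saves $v=\int(1-|x|^2/s)^+dx$. Write the saving of two sites at distance $2h$ as $2v+w(h)$, and put $n=(d+1)/2$. Apply Lemma A.1 and integrate in the directions orthogonal to the axis. Up to a positive factor independent of $h$,

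$$w(h)=\varepsilon\int_0^h(1-h^2+\varepsilon\xi^2)_+^n\,d\xi-s\int_h^\infty(1-sx^2)_+^n\,dx.$$

This vanishes for $sh^2\ge1$. For $sh^2<1$, its derivative is $(1-sh^2)^n(1-J(\lambda))$, where

$$\lambda=\frac{\varepsilon h^2}{1-sh^2},\qquad J(\lambda)=2n\lambda\int_0^1(1-\lambda+\lambda t^2)_+^{n-1}dt.$$

A change of variables gives

$$J(\lambda)-1=n\lambda\int_0^\infty(1-\lambda x)_+^{n-1}\Big(\frac{\mathbf 1_{\{x<1\}}}{\sqrt{1-x}}-1\Big)dx.$$

This is positive for $\lambda\ge1$, and it tends to $-1$ as $\lambda\to0$. For $\lambda<1$, the integral divided by $(1-\lambda)^{n-1}$ is strictly increasing. Indeed, $(1-\lambda x)/(1-\lambda)$ increases in $\lambda$ for $x<1$ and decreases for $x>1$.

So $J=1$ has exactly one root $\lambda_d$. It follows that $w$ has the unique maximizer $h_*$, and that $w_*=w(h_*)>0$. Note that $h_*\to1$ as $\kappa\to0$.

**Step 2: separated sets.** By compactness, there is a small $\eta_0>0$ such that every $2(1-\eta_0)$-separated set has two properties:

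- no ball of radius $1+\eta_0$ contains three sites;
- each site has at most $\tau_d$ others within distance $2(1+\eta_0)$.

Take $\kappa$ so small that $s^{-1/2}\le1+\eta_0$ and $h_*\ge1-\eta_0$.

Let $Y'$ be a finite set with this separation. Only dual pairs with $D(z)\le s^{-1/2}$ contribute to the saving, and at most two sites lie that close to $z$. Lemma A.1 and inclusion–exclusion therefore give

$$S(Y')=v|Y'|+\sum_{\{y,y'\}\subset Y'}w\big(|y-y'|/2\big).$$

In particular, $\Sigma_*=v+\tau_dw_*/2$.

**Step 3: removing close sites.** For every $Y$ we have $D^2\le f_Y\le(1+\kappa)D^2$. So $(1-f_Y)^+$ differs from $(1-D^2)^+$ by at most $\kappa$.

Suppose that a site has another site within distance $2(1-\eta_0)$. For $\kappa=0$, deleting it loses less than the saving of an isolated site, by a margin depending only on $d$ and $\eta_0$. By locality, the loss for small $\kappa$ differs from this by $O(\kappa)$, uniformly in $Y$. So the loss is at most $v-c_1$ for some $c_1>0$, once $\kappa$ is small.

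Delete such sites one at a time until a separated set $Y'$ remains. Then

$$S(Y)\le\Sigma_*|Y|-c_1|Y\setminus Y'|-\frac12\sum_{y\in Y'}\Big(\tau_dw_*-\sum_{y'\in Y'\setminus\{y\}}w\big(|y-y'|/2\big)\Big),$$

and every term of the outer sum is nonnegative.

**Step 4: structure.** Call $y\in Y'$ *tight* if it has $\tau_d$ neighbors in $Y'$ at distances within $\eta'$ of $2h_*$. Since $h_*$ is the unique maximizer of $w$, each deleted or non-tight site lowers the bound by a fixed positive amount.

If $\eta'$ is small enough, a site is $\eta$-regular whenever no deleted or non-tight site lies within distance $1/\eta'$ of it. Otherwise, letting $\eta'\to0$ would produce a packing of balls of radius $h_*$ in which every ball touches $\tau_d$ others, and in which some kissing pattern is not among those of Section 3.3. This contradicts [3, 8, 15].

Since $Y'$ is separated, each deleted or non-tight site affects a bounded number of sites of $Y'$. This proves the inequality. Finally, by locality, patches of $\Lambda_d$ with $M$ sites save $\Sigma_*M-O(M^{1-1/d})$. ∎
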